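# Multi-level checkpointing of linear workflows is polynomial in the number of levels when failures can strike at any time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $n$ tasks subject to $k$ levels of fail-stop errors and to silent errors, all with Poisson arrivals. Benoit, Cavelan, Robert and Sun place checkpoints and verifications in such a chain in $O(n^{k+5})$ time, assuming that no error strikes a checkpoint, a recovery or a verification. We show that when fail-stop errors can strike these operations too, $k$ leaves the exponent. With uniform verification and memory checkpoint parameters, an exactly optimal solution can be computed in $O(n^3(k+\log^2 n))$ time, and in $O(kn^3)$ time without silent errors. No adaptive strategy for the same protocol does better. With silent errors only, the two models coincide, and the time drops from $O(n^5)$ to $O(n^3\log^2 n)$.

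For divisible loads with fail-stop errors and uniform costs, the same method gives a $k$-level counterpart of the Young/Daly formula that holds at all error rates. An explicit product $L$ bounds the slowdown of every nested pattern from below, equally spaced checkpoints achieve at most $L^{5/4}$, and the best pattern can be approximated to any precision.

**Keywords:** Resilience, multi-level checkpointing, fail-stop errors, silent errors, partial verifications, linear workflows, dynamic programming, Young/Daly formula.

## 1. Introduction

Large computing platforms protect their applications with a hierarchy of checkpoints. Libraries such as SCR [15] and FTI [4] write cheap checkpoints often and robust ones rarely. A fail-stop error of level $h$ sends the application back to its last checkpoint of level at least $h$. Silent errors add another layer, because they are noticed only by a verification. A *guaranteed* verification finds every corruption, while a cheaper *partial* verification may miss it. The basic question is where to place all these operations so as to minimize the expected execution time.

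For a divisible load, the question is well understood with one level [22, 9] or two levels [10], and a first-order approximation is known for $k$ levels [5]. For a linear workflow $T_1\to\cdots\to T_n$, Benoit, Cavelan, Robert and Sun [1] gave dynamic programs that run in $O(n^{k+1})$ time for fail-stop errors and in $O(n^{k+5})$ time for both error sources. Their subproblems record the position of the last checkpoint of every level, since the cost of an error depends on all these positions. With three levels and 20 tasks, their implementation uses up to 15 GB of memory.

The analysis of [1] assumes that errors strike only the tasks. We call this the *protected* model. In the *exposed* model, fail-stop errors also strike checkpoints and recoveries, as in [9, 15, 11], and verifications. The exposed model is more realistic and looks harder: checkpoints can be interrupted, and recoveries can escalate to higher levels.

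Our main contribution is that the exposed model can be solved exactly in time polynomial in both $n$ and $k$. The reason is that a part of a schedule between two checkpoints of level at least $h$, with no higher checkpoint inside, affects the total time through a single number. This number is the probability of completing that part before an error of level greater than $h$ strikes. The part can therefore be optimized without knowing where the higher checkpoints are. We obtain the following results.

**Fail-stop errors.** A chain is solved in $O(kn^3)$ time, even with task-dependent costs. More generally, any protocol described by an acyclic graph of $N$ possible checkpoints is solved in $O(N^3+kN^2)$ time. This covers directly written checkpoints of freely chosen levels, and workflows of bounded width whose checkpoints save the whole state.

**Silent errors.** The Silent problem of [1], in its original model, is solved in $O(n^3\log^2n)$ time and $O(n^2\log n)$ space, instead of $O(n^5)$ and $O(n^4)$.

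**Both error sources.** The exposed version of the full problem of [1] is solved in $O(n^3(k+\log^2 n))$ time and $O(n^2(k+\log n))$ space.

**Divisible loads.** For fail-stop errors and uniform costs, we prove a product formula that bounds the optimal slowdown from below. It is tight up to the rounding of the numbers of checkpoints, and we bound the rounding loss at all error rates.

All our results on fail-stop errors concern the exposed model. We make no claim about the protected model with fail-stop errors. As in [1], arithmetic operations and exponentials on real numbers have unit cost.

Sections 2, 3 and 4 treat fail-stop errors, silent errors and their combination. Section 5 treats divisible loads. Section 6 discusses related work, and Section 7 concludes.

## 2. Checkpointing at $k$ levels for fail-stop errors

We present the model in Section 2.1, the algorithm in Section 2.2, and two further applications in Section 2.3.

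### 2.1. Model

Errors of levels $1,\dots,k$ arrive according to independent Poisson processes with rates $\lambda_1,\dots,\lambda_k>0$. Let
$$\mu_h=\lambda_{h+1}+\dots+\lambda_k .$$
Thus $\Lambda=\mu_0$ is the total rate, and $\mu_k=0$.

We describe a protocol by a *checkpoint graph*. This is a finite directed acyclic graph in which every node lies on a path from a start node to an end node.

- A node $u$ stands for a completed checkpoint. It has a level $\ell(u)\in\{0,\dots,k\}$ and recovery costs $R_u^{(h)}\ge0$ for $1\le h\le\ell(u)$. The start node has level $k$. Level 0 will be used for memory checkpoints.
- An arc $u\to v$ has a *duration*: the error-free time needed to compute from $u$ and write $v$.

The execution builds a path from the start node. An error of level $h$ rolls it back to the last node $u$ of level at least $h$ on the current path. The later nodes are discarded, and a level-$h$ recovery of length $R_u^{(h)}$ begins. During this recovery, an error of level at most $h$ restarts the recovery, while an error of higher level causes a rollback and a recovery at its own level. As in [1], a recovery restores the lower-level copies. A checkpoint is not overwritten until its replacement is complete.

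A *strategy* chooses an outgoing arc each time a node is reached or recovered. It may be randomized and may depend on the whole history. A *schedule* is a strategy that always follows one fixed path.

In the *chain protocol* of [1], task $T_j$ has weight $w_j$, and $W_{]i,j]}=w_{i+1}+\dots+w_j$. A checkpoint of level $h$ is written level by level, and the step from level $h-1$ to level $h$ after $T_j$ costs $C_j^{(h)}$. The start node is $(0,k)$. The other nodes are the pairs $(j,h)$ with $1\le j\le n$ and $1\le h\le k$, and the end node is $(n,k)$. Node $(j,h)$ has level $h$, and a level-$\ell$ recovery at position $j$ costs $R_j^{(\ell)}$. The arcs are:

- $(i,h)\to(j,1)$ for $i<j$, with duration $W_{]i,j]}+C_j^{(1)}$;
- $(j,h-1)\to(j,h)$ for $h\ge2$, with duration $C_j^{(h)}$.

Taking $R_0^{(h)}=0$ gives the free restart from scratch used in [1]. We need no monotonicity of the rates or costs.

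### 2.2. Dynamic programming algorithm

**Theorem 1.** *In the exposed model, every checkpoint graph has a schedule that minimizes the expected execution time among all strategies. For a graph with $N$ nodes and no parallel arcs, it can be found in $O(N^3+kN^2)$ time. For the chain protocol, it can be found in $O(kn^3)$ time and $O(kn^2)$ space.*

We first reduce strategies to schedules, then compute the cost of a path, and finally optimize one level at a time.

#### 2.2.1. Restricting to schedules

We use a standard result on stochastic shortest paths [8]. Consider a Markov decision process with finitely many states and actions, in which every stationary policy terminates with probability one. Then some deterministic stationary policy minimizes the expected total cost among all policies.

**Lemma 1.** *Some schedule is optimal among all strategies.*

*Proof.* Call a node of the current path *live* if its level exceeds those of all later nodes. Rollbacks go only to live nodes. We therefore have a finite Markov decision process whose state is the list of live nodes and whose actions are arcs. A transition ends when the arc is completed or, after an error, when a recovery is completed. Its mean duration is finite. From any state, the end node is reached within $N$ transitions with probability bounded away from zero. Hence a deterministic stationary strategy is optimal.

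Let $\pi$ be the path that this strategy follows when no error occurs. After a rollback to a node $u$, the list of live nodes is exactly what it was when $u$ was reached, because all discarded nodes have lower levels than $u$. The strategy thus chooses the same arc again. By induction, it never leaves $\pi$. ∎

#### 2.2.2. Computing the cost of a path

We repeatedly use the following form of Wald's identity.

**(W)** If independent, identically distributed rounds have mean length $D$, and each is the last one with probability $p>0$, then their expected total length is $D/p$.

Let $\pi$ be a path whose first node has level at least $h$. Define $X_h(\pi)$ as the expected time to traverse $\pi$ under a modified rule: errors of level at most $h$ are handled as usual, but every error of higher level restarts $\pi$ instantly, without any recovery. For a complete path, $X_k(\pi)$ is the true expected execution time.

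Let $\tau_h(\pi)$ be the random traversal time when errors of level greater than $h$ are switched off. For $h<k$, the probability of completing $\pi$ before such an error is $P_h(\pi)=\mathbb E[e^{-\mu_h\tau_h(\pi)}]$. The mean time until the first of these two events is $(1-P_h(\pi))/\mu_h$. By (W),
$$1+\mu_hX_h(\pi)=\frac1{P_h(\pi)}. \tag{1}$$

We introduce the notation
$$\overline t=\frac{e^{\Lambda t}-1}{\Lambda},\qquad x\oplus_h y=x+y+\mu_hxy,\qquad \alpha_h(R)=\frac{1+\mu_{h-1}\overline R}{1+\mu_h\overline R}.$$
On nonnegative numbers, $\oplus_h$ is associative and increasing in both arguments.

**Lemma 2.** *Let $\pi$ be a path whose first node $u$ has level at least $h$.*

1. *If $\pi$ is one arc of duration $d$, then $X_0(\pi)=\overline d$.*
2. *If $\pi$ is the concatenation of $\pi'$ and $\pi''$ at a node of level at least $h$, then $X_h(\pi)=X_h(\pi')\oplus_hX_h(\pi'')$.*
3. *If $h\ge1$ and all interior nodes of $\pi$ have level less than $h$, then $X_h(\pi)=\alpha_h(R_u^{(h)})\,X_{h-1}(\pi)$.*

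*Proof.* Part 1 is Equation (1) with $P_0=e^{-\Lambda d}$.

For Part 2, once the junction node is reached, no error of level at most $h$ rolls back past it. Hence $\tau_h(\pi)$ is the sum of independent copies of $\tau_h(\pi')$ and $\tau_h(\pi'')$. For $h=k$, expectations add. For $h<k$, the probabilities $P_h$ multiply, and Equation (1) gives the claim.

For Part 3, let $R=R_u^{(h)}$ and $P=P_{h-1}(\pi)$. Cut the process that defines $X_h(\pi)$ into rounds. A round starts at $u$ and runs until $\pi$ is completed or an error of level at least $h$ strikes. If this error has level exactly $h$, the round continues with a recovery phase. This phase lasts until the recovery is completed or an error of level greater than $h$ strikes. Every unsuccessful round leaves the execution at $u$, so the rounds are independent and identically distributed. Each succeeds with probability $P$.

One try of the recovery has mean length $(1-e^{-\Lambda R})/\Lambda$. It ends the phase with probability $e^{-\Lambda R}+(1-e^{-\Lambda R})\mu_h/\Lambda$. By (W), the phase has mean length $\overline R/(1+\mu_h\overline R)$.

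The first error of level at least $h$ has level exactly $h$ with probability $\lambda_h/\mu_{h-1}$, independently of its date and of the lower-level errors. The mean length of a round is therefore
$$\frac{1-P}{\mu_{h-1}}+(1-P)\frac{\lambda_h}{\mu_{h-1}}\cdot\frac{\overline R}{1+\mu_h\overline R}=\frac{1-P}{\mu_{h-1}}\,\alpha_h(R).$$
Divide by $P$ and apply Equation (1) at level $h-1$. ∎

Equation (1) is where exposure matters. If checkpoints take time without being at risk, the survival probability of a path no longer determines the time spent on it.

#### 2.2.3. Placing checkpoints at level $h$

Let $u\ne v$ be nodes with $\ell(u)\ge h$. Define $B_h(u,v)$ as the minimum of $X_h$ over the paths from $u$ to $v$ whose interior nodes have level less than $h$. Define $E_h(u,v)$ in the same way, but allow interior nodes of level $h$ as well. An empty minimum is $+\infty$.

The values $B_0(u,v)$ are given by the arcs. For $h\ge1$, Part 3 of Lemma 2 gives
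$$B_h(u,v)=\alpha_h(R_u^{(h)})\,E_{h-1}(u,v). \tag{2}$$
Now cut a path at its interior nodes of level $h$. By Part 2 and the monotonicity of $\oplus_h$, the pieces can be optimized separately:
$$E_h(u,v)=\min\ B_h(u,u_1)\oplus_hB_h(u_1,u_2)\oplus_h\dots\oplus_hB_h(u_m,v). \tag{3}$$
The minimum is over all sequences $u_1,\dots,u_m$ of level-$h$ nodes, including the empty one. The optimal expected execution time is $E_k(\text{start},\text{end})$.

For the chain protocol, these values depend only on positions. Let $E_h(i,j)$ and $B_h(i,j)$ refer to paths from a node of level at least $h$ at position $i$ to the node $(j,h)$. Put
$$E_0(i,j)=\overline{W_{]i,j]}},\qquad \Gamma_h(j)=\overline{C_j^{(h)}}\ \prod_{\ell=1}^{h-1}\alpha_\ell(R_j^{(\ell)}).$$
Then, for $1\le h\le k$,
$$B_h(i,j)=\alpha_h(R_i^{(h)})\,\bigl(E_{h-1}(i,j)\oplus_{h-1}\Gamma_h(j)\bigr), \tag{4}$$
$$E_h(i,j)=\min_{i\le m<j}E_h(i,m)\oplus_hB_h(m,j),\qquad E_h(i,i)=0. \tag{5}$$
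Indeed, for $h\ge2$, a path counted in $B_h(i,j)$ ends with the arc $(j,h-1)\to(j,h)$. By Lemma 2, this arc has $X_{h-1}=\Gamma_h(j)$. For $h=1$, Equation (4) follows from $\overline W\oplus_0\overline C=\overline{W+C}$.

When $k=1$, Equation (4) is the classical expression $e^{\Lambda R}(e^{\Lambda(W+C)}-1)/\Lambda$.

#### 2.2.4. Complexity

The operation $\oplus_k$ is addition. For $h<k$, the increasing map $x\mapsto\ln(1+\mu_hx)$ turns $\oplus_h$ into addition. Equation (3) is thus a shortest path problem, which the Floyd–Warshall algorithm solves by pivoting on the nodes of level $h$. Over all levels, each node is a pivot once, for a total of $O(N^3)$ time. Equation (2) takes $O(N^2)$ time per level.

For a chain, Equations (4) and (5) have $O(kn^2)$ entries, each computed in $O(n)$ time. Backtracking gives the schedule. This proves Theorem 1. ∎

### 2.3. Other protocols and workflows

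**Corollary 1.** *In the exposed model, an optimal strategy can be computed:*

1. *in $O(k^3n^3)$ time, for a chain in which each checkpoint is written directly to one freely chosen level, and its writing and recovery costs depend on its position and level;*
2. *in $O(k^3(n+1)^{3\nu})$ time, including the choice of the task order, for a task graph of width $\nu$. Here tasks run one at a time, checkpoints save the whole state level by level, and their costs are given functions of the set of completed tasks.*

*Proof.* For Part 1, apply Theorem 1 with arcs $(i,h)\to(j,h')$ for all $i<j$.

For Part 2, replace the positions in the chain protocol by the sets of tasks that are closed under predecessors, ordered by inclusion. An arc from $I$ to $J$ executes $J\setminus I$ in any topological order. By Dilworth's theorem, the tasks are covered by $\nu$ chains, so there are at most $(n+1)^\nu$ such sets. ∎

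In Part 1, the algorithm decides which levels are worth using, and this decision may vary along the chain.

## 3. Verifications and memory checkpoints for silent errors

We now place verifications between two memory checkpoints. We allow a total fail-stop rate $\Lambda\ge0$, so that the result can be reused in Section 4.

### 3.1. Model

We follow [1]. Silent errors strike the tasks, and only the tasks, according to a Poisson process with rate $\lambda_s$. After each task, one may do nothing or perform one of the following:

- a partial verification, with cost $V$;
- a guaranteed verification, with cost $V^*$;
- a guaranteed verification followed by a memory checkpoint, with additional cost $C_M$.

On corrupted data, each partial verification raises an alarm independently with probability $r\in(0,1)$, and we put $g=1-r$. There are no false alarms. An alarm triggers a recovery from the last memory checkpoint. It costs $R_M$, or 0 at the start of the chain. These parameters are the same for all tasks, and the last task is verified and checkpointed. The Silent problem is to minimize the expected execution time when $\Lambda=0$.

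A *plan* for $]i,j]$ is a choice of verifications after $T_{i+1},\dots,T_{j-1}$, with a guaranteed verification after $T_j$ and no checkpoint. Its *cost* is the expected time needed to pass this last verification, starting from a memory checkpoint after $T_i$, when every fail-stop error restarts the plan instantly. Let $A(i,j)$ be the minimum cost.

### 3.2. Dynamic programming algorithm

**Theorem 2.** *For any $\Lambda\ge0$, all values $A(i,j)$ can be computed in $O(n^3\log^2n)$ time and $O(n^2\log n)$ space. The Silent problem can be solved within the same bounds.*

We fix the memory recovery cost $R$. The algorithm is run twice, with $R=0$ for $i=0$ and with $R=R_M$ for $i\ge1$.

#### 3.2.1. Placing guaranteed verifications

Consider a *segment* $]a,b]$ between two consecutive guaranteed verifications, containing $m$ partial verifications. Put
$$x_j=W_{]a,j]},\qquad q_j=e^{-\lambda_sx_j},\qquad S=x_b+mV+V^*.$$
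A pass through the segment starts with correct data. It ends when the verification at $b$ is passed, when a fail-stop error strikes, or when the recovery following an alarm is completed. The first outcome has probability
$$p(a,b,m)=q_b\,e^{-\Lambda S},$$
wherever the partial verifications are. Let $D(a,b,m)$ be the minimum mean length of a pass, over all their placements.

Suppose that one attempt at a plan for $]i,a]$ has mean length $D'$ and success probability $p'$. By (W), the plan costs $D'/p'$. Appending a segment with parameters $(D,p)$ gives parameters $(D'+p'D,\ p'p)$, hence the cost $(D'/p'+D)/p$. Therefore $A(i,i)=0$ and
$$A(i,b)=\min_{i\le a<b}\ \min_{0\le m<b-a}\frac{A(i,a)+D(a,b,m)}{p(a,b,m)}. \tag{6}$$

#### 3.2.2. Placing partial verifications

Fix $a$, and let $\mathbf j=(j_1<\dots<j_m)$ be the positions of the partial verifications. Ignoring fail-stop errors, let $Z_s$ be the probability that the first $s$ of them raise no alarm. Verification $s$ is reached with corrupted data with probability $Z_{s-1}-q_{j_s}$. Hence $Z_0=1$ and
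$$Z_s=gZ_{s-1}+rq_{j_s}=g^s+r\sum_{u=1}^sg^{s-u}q_{j_u}. \tag{7}$$

An activity of length $t$ that is cut short by the first fail-stop error has mean length $\delta(t)=\int_0^te^{-\Lambda x}\,dx$. Put $\omega_s(j)=r\,\delta(x_j+sV+R)$. Conditioning on the first alarm, the mean length of a pass is
$$\sum_{s=1}^m\omega_s(j_s)(Z_{s-1}-q_{j_s})+(Z_m-q_b)\,\delta(S+R)+q_b\,\delta(S).$$

We treat the coefficient of $Z_m$ as a real parameter $\theta$, and define
$$F(\mathbf j,\theta)=\sum_{s=1}^m\omega_s(j_s)(Z_{s-1}-q_{j_s})+\theta Z_m,\qquad H_{m,j}(\theta)=\min_{a<j_1<\dots<j_m\le j}F(\mathbf j,\theta).$$
Then
$$D(a,b,m)=H_{m,b-1}\bigl(\delta(S+R)\bigr)-q_b\bigl(\delta(S+R)-\delta(S)\bigr). \tag{8}$$

We have $H_{0,j}(\theta)=\theta$, and $H_{m,j}=+\infty$ if $m>j-a$. Let $K_{m,j}$ be the minimum restricted to $j_m=j$. Equation (7) gives
$$K_{m,j}(\theta)=H_{m-1,j-1}\bigl(\omega_m(j)+g\theta\bigr)+q_j\bigl(r\theta-\omega_m(j)\bigr),\qquad H_{m,j}=\min(H_{m,j-1},K_{m,j}). \tag{9}$$

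These functions are concave and piecewise linear. A priori, Equation (9) could double the number of pieces at each step. The next lemma rules this out by a lattice argument in the manner of Topkis [20].

**Lemma 3.** *Each finite $H_{m,j}$ has at most $n^2$ linear pieces. For $1\le m<j-a$, the difference $H_{m,j-1}-K_{m,j}$ is nondecreasing in $\theta$.*

*Proof.* The case $m=0$ is immediate, so let $m\ge1$. Strictly increasing sequences of length $m$ are closed under the componentwise minimum $\wedge$ and maximum $\vee$. We claim that, for $\theta\le\theta'$,
$$F(\mathbf j\wedge\mathbf j',\theta)+F(\mathbf j\vee\mathbf j',\theta')\le F(\mathbf j,\theta)+F(\mathbf j',\theta'). \tag{10}$$

First let $\theta=\theta'$. By Equation (7), $F$ is a sum of functions of one position and of nonnegative multiples of terms $q_{j_u}\omega_s(j_s)$ with $u<s$. A function of one position contributes equally to both sides of (10). So does a product term, unless the two sequences are ordered oppositely at $u$ and $s$, say $j_u\le j'_u$ and $j_s\ge j'_s$. In that case, its contribution to the left side minus the right side is
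$$-(q_{j_u}-q_{j'_u})\bigl(\omega_s(j_s)-\omega_s(j'_s)\bigr)\le0,$$
because $q$ is nonincreasing and $\omega_s$ is nondecreasing.

For $\theta'>\theta$, the left side gains $(\theta'-\theta)Z_m(\mathbf j\vee\mathbf j')$ and the right side gains $(\theta'-\theta)Z_m(\mathbf j')$. Since $Z_m$ is nonincreasing in every position, (10) follows.

By (10), the minimizers in $H_{m,j}(\theta)$ are closed under $\vee$, so there is a greatest one, $\mathbf j(\theta)$. For $\theta\le\theta'$, (10) also shows that $\mathbf j(\theta)\vee\mathbf j(\theta')$ is a minimizer at $\theta'$. Hence $\mathbf j(\theta)\le\mathbf j(\theta')$ componentwise. The sum of the positions is an integer between 1 and $n^2$, and it increases whenever $\mathbf j(\theta)$ changes. Thus at most $n^2$ lines appear in $H_{m,j}$.

For the second statement, take $\mathbf j$ optimal for $K_{m,j}(\theta)$ and $\mathbf j'$ optimal for $H_{m,j-1}(\theta')$. The sequence $\mathbf j\wedge\mathbf j'$ ends before $j$, and $\mathbf j\vee\mathbf j'$ ends at $j$. So (10) gives
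$$H_{m,j-1}(\theta)+K_{m,j}(\theta')\le K_{m,j}(\theta)+H_{m,j-1}(\theta'),$$
as required. ∎

Consequently, there is a threshold $\theta_{m,j}\in[-\infty,+\infty]$ such that $H_{m,j}$ equals $H_{m,j-1}$ to its left and $K_{m,j}$ to its right. For $m=j-a$, the threshold is $-\infty$.

#### 3.2.3. Computing the functions $H_{m,j}$

We store the maximal linear pieces of each function, in order, in an AVL tree. By Lemma 3, its height is $O(\log n)$. Each pointer, including the pointer to the root, carries a pending substitution
$$f(\theta)\ \mapsto\ f(c_1\theta+c_2)+c_3\theta+c_4,\qquad c_1>0,$$
which applies to its whole subtree. These substitutions preserve the order of the pieces and compose in constant time. A substitution is pushed to the children before a node is restructured. Nodes are copied rather than overwritten (path copying [19]), so all earlier functions remain available.

Evaluating a function takes $O(\log n)$ time. Cutting a function at a point, or joining two parts, takes $O(\log n)$ time and new space. When joining, we merge the two pieces at the junction if they are collinear. One step of Equation (9) then proceeds as follows.

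1. Obtain $K_{m,j}$ from $H_{m-1,j-1}$ by one substitution, with $c_1=g$.
2. Find $\theta_{m,j}$. By Lemma 3, the sign of $H_{m,j-1}-K_{m,j}$ at a point tells on which side the threshold lies. Descend each of the two trees, testing this sign at the breakpoints met. This isolates one piece of each function, and comparing their two lines gives the threshold. The cost is $O(\log^2n)$.
3. Cut both functions at the threshold, and join the left part of $H_{m,j-1}$ to the right part of $K_{m,j}$.

For a fixed $a$, all functions $H_{m,j}$ are thus obtained in $O(n^2\log^2n)$ time and $O(n^2\log n)$ space.

#### 3.2.4. Complexity

Process $a=0,\dots,n-1$ in increasing order, reusing the space. When $a$ is reached, all values $A(i,a)$ are final. Build the functions $H_{m,j}$ for this $a$. For each $b>a$:

- compute all $D(a,b,m)$ by Equation (8);
- build the lower envelope of the lines $z\mapsto(z+D(a,b,m))/p(a,b,m)$;
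- evaluate it at $z=A(i,a)$ for every $i\le a$, and update $A(i,b)$.

This takes $O(n\log n)$ time per pair $(a,b)$, so the total time is $O(n^3\log^2n)$.

For $\Lambda=0$, expected times add at memory checkpoints. The Silent problem is then a shortest path problem from 0 to $n$ with arc lengths $A(i,j)+C_M$.

To recover the solution, store the minimizers of Equation (6). For each of the at most $n$ segments of the solution, recompute its thresholds and backtrack through Equation (9). This stays within the same bounds, and proves Theorem 2. ∎

## 4. Combining fail-stop and silent errors

As in [1], every checkpoint of level $h\ge1$ is now preceded by a guaranteed verification and a memory checkpoint. A fail-stop error destroys the memory checkpoint, and the recovery restores one at the position of the rollback. Silent errors still strike only the tasks, while fail-stop errors strike every operation. The costs $C_j^{(h)}$ and $R_j^{(h)}$ may depend on the task, and the parameters of Section 3.1 are uniform.

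A strategy may choose its next plan and checkpoint anew after every checkpoint and every recovery, including memory recoveries.

**Theorem 3.** *In the exposed model with both error sources, a schedule that is optimal among all these strategies can be computed in $O(n^3(k+\log^2n))$ time and $O(n^2(k+\log n))$ space.*

*Proof.* Add to the chain protocol a node $(j,0)$ of level 0 for each $j\ge1$, and an arc $(j,0)\to(j,1)$ with duration $C_j^{(1)}$. Replace the computation arcs by one arc $(i,h)\to(j,0)$ for each plan for $]i,j]$. This arc executes the plan until its last verification is passed, and then writes the memory checkpoint.

The proof of Lemma 1 still applies if we let a transition also end at the completion of a memory recovery, which leaves the list of live nodes unchanged. Hence some schedule is optimal.

Without fail-stop errors, the duration of a new arc is random, since it includes alarms and re-executions. These durations are independent from one traversal to the next, because every traversal starts with correct data. They are also independent of the fail-stop processes. Equation (1) and Parts 2 and 3 of Lemma 2 use nothing else about the durations, so they remain valid.

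By definition, the cost of a plan is its value $X_0$. The memory checkpoint multiplies the survival probability $P_0$ by $e^{-\Lambda C_M}$. By Equation (1), the best arc from position $i$ to $(j,0)$ therefore has value
$$B_0(i,j)=A(i,j)\oplus_0\overline{C_M}.$$

The algorithm computes $A$ by Theorem 2, and then $E_0$ by Equation (5) with $h=0$. It applies Equations (4) and (5) for $h=1,\dots,k$, and returns $E_k(0,n)$. The time and space bounds are the sums of those of Theorems 1 and 2. ∎

## 5. A product formula for divisible loads

We now let checkpoints be taken at any point of the computation.

### 5.1. Model

We consider fail-stop errors only, in the exposed model, with the level-by-level protocol of Section 2.1. The costs $C^{(h)}>0$ and $R^{(h)}\ge0$ are uniform, including at the start.

A *level-1 block* is some amount of work followed by a level-1 checkpoint. For $h\ge2$, a *level-$h$ block* is a nonempty sequence of level-$(h-1)$ blocks followed by the step to level $h$. A *pattern* is a level-$k$ block with positive work. Its blocks may have different sizes and shapes. It is *regular* if all blocks of the same level are identical.

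The *slowdown* of a pattern is its expected time divided by its work. Let $\sigma^*$ be the infimum over all patterns. Expected times add at level-$k$ checkpoints, so no sequence of patterns has a slowdown below $\sigma^*$.

Define the *effective duration* of a path by $t_h=\ln(1+\mu_hX_h)/\mu_h$ for $h<k$, and by $t_k=X_k$. In these terms, Lemma 2 says that $t_0$ is the ordinary duration, that $t_h$ is additive at nodes of level at least $h$, and that Part 3 reads $t_h=\Phi_h(t_{h-1})$. Here, with $\alpha_h=\alpha_h(R^{(h)})$,
$$\Phi_h(t)=\frac1{\mu_h}\ln\Bigl(1+\frac{\alpha_h\mu_h}{\mu_{h-1}}\bigl(e^{\mu_{h-1}t}-1\bigr)\Bigr)\quad(h<k),\qquad \Phi_k(t)=\alpha_k\frac{e^{\lambda_kt}-1}{\lambda_k}.$$

The step to level $h$ has $t_{h-1}$ equal to $c_h=\Phi_{h-1}\circ\dots\circ\Phi_1(C^{(h)})$, with $c_1=C^{(1)}$. Define the *content* of a level-$h$ block as the sum of the values $t_{h-1}$ of its sub-blocks, or as its work if $h=1$. A level-$h$ block with content $y$ then has effective duration
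$$G_h(y)=\Phi_h(y+c_h).$$
Finally, put $G_{a,b}=G_b\circ\dots\circ G_a$ and
$$L=\inf\Bigl\{\prod_{h=1}^k\frac{G_h(y_h)}{y_h}\ :\ y_1>0,\ \ y_{h+1}\ge G_h(y_h)\text{ for }h<k\Bigr\}. \tag{11}$$

### 5.2. Bounding the optimal slowdown

**Theorem 4.** *In the model of Section 5.1, the following holds at all error rates.*

1. *Every pattern has slowdown at least $L$.*
2. *The levels can be partitioned into consecutive groups $[a_1,b_1],\dots,[a_q,b_q]$ such that*
$$L=\prod_{j=1}^q\rho_j,\qquad \rho_j=\min_{y>0}\frac{G_{a_j,b_j}(y)}{y}.$$
*The groups are found by solving $O(k^2)$ equations in one unknown, with $O(k^3)$ further operations. If each $G_h(y)/y$ has a minimizer, and these minimizers satisfy the constraints in (11), then each level can form its own group.*
3. *Some regular pattern has slowdown at most*
$$\rho_1\prod_{j=2}^q\rho_j^{\,1+\frac1{2N_j(N_j+1)}}\ \le\ L^{5/4},$$
*where $N_j\ge1$ is the number of sub-blocks in each of its level-$a_j$ blocks.*

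We begin with the shape of the maps. For $h<k$, put $\beta_h=\alpha_h\mu_h/\mu_{h-1}$. The definition of $\alpha_h$ gives $\alpha_h\ge1$ and $0<\beta_h<1$. Hence $\Phi_h(0)=0$ and $\Phi_h'\ge\alpha_h\ge1$ on $[0,\infty)$, and the same holds for $h=k$. Moreover, for $h<k$,
$$e^{\mu_hG_h(y)}=\beta_he^{\mu_{h-1}c_h}\,e^{\mu_{h-1}y}+1-\beta_h .$$
This is an affine function of $e^{\mu_{h-1}y}$ with positive coefficients. Composing these affine maps gives:

- $G_{a,b}(y)=\ln(\kappa e^{\mu_{a-1}y}+\kappa')/\mu_b$ with $\kappa,\kappa'>0$, if $b<k$;
- $G_{a,k}(y)=\kappa e^{\mu_{a-1}y}+\kappa'$ with $\kappa>0$.

In both cases, $G=G_{a,b}$ is strictly convex on $[0,\infty)$, with $G(0)>0$, $G'\ge1$, and $\ln G'$ concave.

#### 5.2.1. Lower bound

Consider a pattern with work $S_0$. Let it have $m_h$ blocks of level $h$, with total effective duration $S_h$. Put $y_h=S_{h-1}/m_h$. Jensen's inequality gives $S_h\ge m_hG_h(y_h)$. Since $m_{h+1}\le m_h$, we get $y_{h+1}\ge G_h(y_h)$, so $(y_h)$ is feasible in (11). The slowdown is
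$$\frac{S_k}{S_0}=\prod_{h=1}^k\frac{S_h}{S_{h-1}}\ge\prod_{h=1}^k\frac{G_h(y_h)}{y_h}\ge L .$$

#### 5.2.2. Computing $L$

Every factor in (11) is at least 1, and feasible points satisfy $y_1\le\dots\le y_k$. The first factor tends to infinity as $y_1\to0$, and the last one does so as $y_k\to\infty$. Hence the infimum is attained.

At a minimizer, put $h$ and $h+1$ in the same group when $y_{h+1}=G_h(y_h)$. The factors of a group $[a,b]$ telescope to $G_{a,b}(y_a)/y_a$. The constraints at both ends of the group are slack, so $y_a$ can move in both directions while the inner constraints stay tight. Thus $y_a$ solves
$$y\,G_{a,b}'(y)=G_{a,b}(y). \tag{12}$$
By strict convexity, $yG'_{a,b}(y)-G_{a,b}(y)$ is strictly increasing. Equation (12) therefore has at most one root $y^*_{a,b}$, and this root is the global minimizer of $G_{a,b}(y)/y$.

Conversely, take any partition whose groups all have roots and whose consecutive groups satisfy $G_{a,b}(y^*_{a,b})\le y^*_{b+1,c}$. It gives a feasible point of (11). So $L$ is the smallest product over such partitions. This is a shortest path problem with $O(k^2)$ nodes and $O(k^3)$ arcs. The last claim of Part 2 holds because, under its hypothesis, all factors of (11) can be minimized simultaneously.

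#### 5.2.3. Rounding the numbers of checkpoints

**Lemma 4.** *Let $G=G_{a,b}$, let $y^*$ solve (12), and put $\rho=G(y^*)/y^*$. For $0<s\le1$,*
$$\frac{G(sy^*)}{sy^*}\le\rho^{\,1+(1-s)^2/(2s)}.$$

*Proof.* We have $G'(y^*)=\rho$ and $G'(0)\ge1$. By concavity of $\ln G'$, for $0\le u\le1$,
$$G'(uy^*)\ge\rho^u\ge\rho\bigl(1-(1-u)\ln\rho\bigr).$$
Integrating over $s\le u\le1$ gives
$$G(sy^*)\le\rho y^*\bigl(s+\tfrac12(1-s)^2\ln\rho\bigr).$$
Divide by $sy^*$ and use $1+x\le e^x$. ∎

Write $G^{(j)}$ and $y_j^*$ for the map and the root of group $j$. Put $z_1=y_1^*$, and for $j\ge2$,
$$N_j=\Bigl\lfloor\frac{y_j^*}{G^{(j-1)}(z_{j-1})}\Bigr\rfloor,\qquad z_j=N_j\,G^{(j-1)}(z_{j-1}).$$
By induction, $z_{j-1}\le y^*_{j-1}$, so $G^{(j-1)}(z_{j-1})\le G^{(j-1)}(y^*_{j-1})\le y_j^*$. Hence $N_j\ge1$ and
$$\frac{N_j}{N_j+1}<\frac{z_j}{y_j^*}\le1.$$

Build the regular pattern whose level-1 blocks have work $z_1$, whose level-$a_j$ blocks have $N_j$ sub-blocks for $j\ge2$, and whose other blocks have one sub-block. Its slowdown is $\prod_jG^{(j)}(z_j)/z_j$. The function $(1-s)^2/(2s)$ decreases on $(0,1]$, and equals $1/(2N(N+1))$ at $s=N/(N+1)$. Lemma 4 now gives Part 3, and completes the proof of Theorem 4. ∎

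If all ratios $y_j^*/G^{(j-1)}(y^*_{j-1})$ are integers, this pattern has slowdown exactly $L$ and is optimal.

To compare with the first-order theory, scale all rates toward zero. The leading terms of $G_h(y)/y$ near its minimum are then $1+C^{(h)}/y+\lambda_hy/2$. Each level thus contributes a factor of about $1+\sqrt{2\lambda_hC^{(h)}}$. When every level forms its own group, the overhead $\sum_h\sqrt{2\lambda_hC^{(h)}}$ of [5] is the first-order term of $L-1$.

### 5.3. Approaching the optimal pattern

The gap left by Theorem 4 can be closed numerically, using the classical technique of rounding the states of a dynamic program [18].

**Theorem 5.** *In the model of Section 5.1, for $0<\varepsilon\le1$, a recursive description of a pattern with slowdown at most $(1+\varepsilon)\sigma^*$ can be computed, given $L$, in time polynomial in $k$, $1/\varepsilon$, $\ln L$ and $|\ln(\lambda_kC^{(1)})|$.*

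*Proof.* Put $U=L^{5/4}$, $C=C^{(1)}$ and $M=2U/(\lambda_kC)$. By Theorem 4, it suffices to compete with patterns of slowdown at most $U$. Take one, with work $W$, expected time $t$, and $m$ level-1 blocks. Since $\Phi_h(x)\ge x$ and $\Phi_k(x)\ge\lambda_kx^2/2$,
$$UW\ge t\ge\max\{C,\ \lambda_k(W+mC)^2/2\}.$$
Hence $m\le M$ and $C/U\le W\le MC$.

Put $\Delta=\lceil\log_2M\rceil$, $\eta=\varepsilon/(4(k\Delta+1))$ and $w_0=\varepsilon C/(4UM)$. Consider the grid formed by 0 and the numbers $w_0(1+\eta)^i\le MC$, for $i\ge0$. For each level $h$, each $d\le\Delta$ and each grid value $w$, compute $Y(h,d,w)$ as follows.

- Set $Y(1,0,w)=G_1(w)$, and $Y(h,0,w)=G_h(Y(h-1,\Delta,w))$ for $h\ge2$.
- Let $Y(h,d+1,w)$ be the minimum of $Y(h,d,w)$ and of all sums $Y(h,d,w')+Y(h,d,w'')$ such that $w'+w''$ rounds down to $w$ on the grid.

The table has polynomial size. By induction, $Y(h,d,w)$ is the effective duration of a sequence of level-$h$ blocks with total work at least $w$. We return the pattern that minimizes $Y(k,0,w)/w$ over $w>0$.

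Now build the chosen pattern from its level-1 blocks, forming each sequence of sub-blocks by at most $\Delta$ rounds of pairwise concatenation. Round its work down at each level-1 block and at each concatenation. The level-1 blocks with work below $w_0$ lose at most $Mw_0\le\varepsilon W/4$ in total. The remaining work undergoes at most $k\Delta+1$ roundings, each by a factor of at most $1+\eta$. The final grid value therefore satisfies
$$w\ge(1-\varepsilon/4)^2W\ge W/(1+\varepsilon).$$
Since all $G_h$ are increasing, $Y(k,0,w)\le t$. The returned pattern thus has slowdown at most $(1+\varepsilon)t/W$. ∎

## 6. Related work

### 6.1. Fail-stop errors

Young [22] and Daly [9] derived the classical single-level periods. Moody et al. [15] evaluate a given multi-level pattern with a recursive Markov model that includes errors during checkpoints and recoveries. Jayasekara et al. [11] analyze a scheme in which the level of each checkpoint is drawn at random.

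The closest exact result is due to Di, Robert, Vivien and Cappello [10]. They solve the two-level divisible problem, and their expression for the expected time already has a product form. Lemma 2 extends this structure to any number of levels and to arbitrary paths. Benoit et al. [5] characterize $k$-level patterns to first order. Theorem 4 requires no such approximation.

Laplace transforms have long been used to analyze checkpointing [12], and Equation (1) is the standard identity for a process with Poisson restarts [16]. Our contribution is to apply it at every level and to derive an optimal substructure from it.

Grouping consecutive levels and then rounding their ratios comes from multi-stage inventory theory [14, 17]. There, costs are additive and the rounding constants are better than ours. Lemma 4 supplies a sensitivity bound for the exact, nonlinear costs.

### 6.2. Silent errors

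For divisible loads, first-order patterns with partial verifications, memory checkpoints and disk checkpoints are derived in [7]. Bautista-Gomez et al. [3] study several detector types, and give an NP-completeness proof and an approximation scheme. We use one type of partial verification, as in [1].

Our proof is independent of the recurrence of [1] for partial verifications. That recurrence keeps one continuation per subproblem, whereas we keep a whole function of the parameter $\theta$. The monotonicity argument [20] and persistent search trees [19] are standard tools.

### 6.3. Linear workflows

Toueg and Babaoglu [21] solved the single-level problem for chains. Guaranteed verifications were added in [6], and partial verifications and $k$ levels are treated in [1], from which we take the protocol and the notation. Nested interval recurrences similar to Equations (4) and (5) are known for additive costs in serial lot sizing [13]. Lemma 2 shows that the exact expected execution time admits such a recurrence, although it is not additive.

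When tasks are checkpointed individually, the problem is NP-complete already for join graphs [2]. Corollary 1 concerns bounded width and checkpoints of the whole state.

## 7. Conclusion

When Poisson fail-stop errors can strike at any time, the levels of a checkpointing hierarchy can be optimized one after the other, each by maximizing a survival probability. For linear workflows, this gives an exact algorithm whose running time is linear in the number of levels and nearly cubic in the number of tasks, including partial and guaranteed verifications. For divisible loads, it gives a product formula that bounds the optimal slowdown on both sides at all error rates.

The proofs rely on memoryless errors, constant rates and nested levels. Section 3 also relies on identical partial verifications. We have not implemented the algorithms or studied their behavior in floating-point arithmetic. A natural next question is whether a similar decomposition holds for asynchronous checkpoints, where the transfer to a higher level overlaps with computation.

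## References

[1] A. Benoit, A. Cavelan, Y. Robert, H. Sun. Multi-level checkpointing and silent error detection for linear workflows. *J. Computational Science* 28, 2018.

[2] G. Aupy, A. Benoit, H. Casanova, Y. Robert. Checkpointing strategies for scheduling computational workflows. *Int. J. Networking and Computing* 6(1), 2016.

[3] L. Bautista-Gomez, A. Benoit, A. Cavelan, S. K. Raina, Y. Robert, H. Sun. Coping with recall and precision of soft error detectors. *J. Parallel and Distributed Computing* 98, 2016.

[4] L. Bautista-Gomez et al. FTI: High performance fault tolerance interface for hybrid systems. *SC*, 2011.

[5] A. Benoit, A. Cavelan, V. Le Fèvre, Y. Robert, H. Sun. Towards optimal multi-level checkpointing. *IEEE Trans. Computers* 66(7), 2017.

[6] A. Benoit, A. Cavelan, Y. Robert, H. Sun. Assessing general-purpose algorithms to cope with fail-stop and silent errors. *ACM Trans. Parallel Computing* 3(2), 2016.

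[7] A. Benoit, A. Cavelan, Y. Robert, H. Sun. Optimal resilience patterns to cope with fail-stop and silent errors. *IPDPS*, 2016.

[8] D. P. Bertsekas, J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3), 1991.

[9] J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. *Future Generation Computer Systems* 22(3), 2006.

[10] S. Di, Y. Robert, F. Vivien, F. Cappello. Toward an optimal online checkpoint solution under a two-level HPC checkpoint model. *IEEE Trans. Parallel and Distributed Systems* 28(1), 2017.

[11] S. Jayasekara, A. Harwood, S. Karunasekera. Optimal multi-level interval-based checkpointing for exascale stream processing systems. arXiv:1912.07162, 2019.

[12] V. G. Kulkarni, V. F. Nicola, K. S. Trivedi. Effects of checkpointing and queueing on program performance. *Stochastic Models* 6(4), 1990.

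[13] S. F. Love. A facilities in series inventory model with nested schedules. *Management Science* 18(5), 1972.

[14] W. L. Maxwell, J. A. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems. *Operations Research* 33(6), 1985.

[15] A. Moody, G. Bronevetsky, K. Mohror, B. R. de Supinski. Design, modeling, and evaluation of a scalable multi-level checkpointing system. *SC*, 2010.

[16] S. Reuveni. Optimal stochastic restart renders fluctuations in first passage times universal. *Physical Review Letters* 116, 2016.

[17] R. Roundy. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science* 31(11), 1985.

[18] S. Sahni. General techniques for combinatorial approximation. *Operations Research* 25(6), 1977.

[19] N. Sarnak, R. E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM* 29(7), 1986.

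[20] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26(2), 1978.

[21] S. Toueg, Ö. Babaoglu. On the optimum checkpoint selection problem. *SIAM J. Computing* 13(3), 1984.

[22] J. W. Young. A first order approximation to the optimum checkpoint interval. *Communications of the ACM* 17(9), 1974.
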